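# On the Reachable Dimension of Temporal Continuous-Time Linear Networks: Exact Max-Flow Formulas for Generic Nodal Rates and for Undirected Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal network passes through a fixed sequence of linear time-invariant subsystems, called snapshots. In continuous time, computing the generic dimension of its reachable subspace is in general at least as hard as testing structural target controllability. This paper determines the dimension exactly, by one maximum-flow computation, for two classes of networks with any number of snapshots. In the first class the state matrices are $D+W_i$, where one generic diagonal matrix $D$ is shared by all snapshots. For *every* choice of the directed couplings $W_i$ and of the input matrices, and for almost all durations, the cascaded dynamic graph bound of Zhang, Xia and Wang is attained. In the second class the snapshots are undirected graphs with arbitrary sets of self-loops, and the edge and input weights are generic and independent between snapshots. Here that bound can exceed the dimension by a constant fraction of the number of nodes. We characterize the identically vanishing minors of the exponential of a weighted undirected graph, find a parity obstruction in bipartite components, and construct a flow network that gives the exact dimension. For both classes we also characterize the reachable target sets and the smallest subspace containing the overall reachable set.

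## 1. Introduction

Many networks change their links on the time scale of the dynamics they carry. They are commonly modelled by a sequence of snapshots, each active for a period of time, and such switching can make a network easier to control [1]. Link weights are rarely known, so one would like to decide controllability from the graphs alone.

For a static network this is done by the theorems of Lin [2] and Hosoe [3]. For temporal networks in discrete time, the generic reachable dimension is the maximum number of disjoint time-respecting paths [4, 5]. Continuous time is harder, because a snapshot acts through a matrix exponential whose entries are not independent.

Following an earlier study [6], Zhang, Xia and Wang [7] gave graph-theoretic lower and upper bounds for the continuous-time problem. Their upper bound, the linking number of the *cascaded dynamic graph* (CDG), treats the entries of each exponential as free parameters. They left open how much this loses. They also proved that the exact problem is at least as hard as structural target controllability [8].

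This hardness result does not cover two of the most common network models: networks whose nodes have their own dynamics [9], and undirected networks [10]. Static target controllability is understood for undirected networks [11] and for generically diagonalizable patterns [12]. Those results concern the controllability matrix of one snapshot. From three snapshots on, the minors of the exponential also matter, and to our knowledge no exact criterion has been proved for either model.

We give such criteria. The contributions are as follows.

1. For generic nodal rates and durations, the CDG bound is exact whatever the couplings are (Theorem 1). The couplings may be directed, unweighted, signed, or repeated between snapshots.
2. For a weighted undirected graph, we determine which minors of the exponential vanish identically (Theorem 2). There are two obstructions: a Hall condition and, for bipartite graphs, a parity condition.
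3. For undirected snapshots with independent generic weights, the reachable dimension is the linking number of a new *port graph* (Theorem 3). In one example the parity condition alone costs a sixth of the state space, and a single self-loop restores controllability.

Section 2 describes the models, and Section 3 reduces the problem to one snapshot. Section 4 treats generic nodal rates. Sections 5 and 6 treat undirected networks. Section 7 gives applications, and Section 8 concludes.

**Notations.** The node set is $\mathcal V=\{1,\dots,n\}$. The submatrix of $M$ with rows $T$ and columns $S$ is $M[T,S]$, and $\mathbb R^S$ is the span of the unit vectors $e_v$, $v\in S$. A subspace *covers* $T$ if its projection to $\mathbb R^T$ is onto. A *sign matrix* is diagonal with entries $\pm1$. "Generic" means outside a set of measure zero. In a digraph, $S$ is *linked onto* $T$ if there are $|T|$ vertex-disjoint paths from $S$ to $T$. Paths of length zero are allowed.

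## 2. Model description and definitions

Snapshot $i\in\{1,\dots,N\}$ lasts for a time $h_i>0$, during which
$$\dot x=A_ix+B_iu_i,\qquad x\in\mathbb R^n .$$
Put $\langle A|B\rangle=\sum_k A^k\,\mathrm{Im}\,B$. The states reachable from the origin after $i$ snapshots form the subspace
$$\Omega_i=e^{A_ih_i}\Omega_{i-1}+\langle A_i|B_i\rangle,\qquad \Omega_0=0. \tag{1}$$

**Definition 1.** A target set $T\subseteq\mathcal V$ is *reachable* if $\Omega_N$ covers $T$.

Thus $\dim\Omega_N$ is the largest size of a reachable set, and the network is controllable exactly when $\mathcal V$ is reachable. Reachability of $T$ means that some minor, analytic in the parameters, is nonzero. It therefore holds generically as soon as it holds once.

**Definition 2 (Model I: generic nodal rates).** Here $A_i=D+W_i$ with $D=\mathrm{diag}(d_1,\dots,d_n)$. The real matrices $W_i$ and $B_i$ are arbitrary and fixed. The only parameters are $d$ and the durations. The digraph $G_i$ has an edge $u\to v$ when $u\ne v$ and $(W_i)_{vu}\neq0$.

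**Definition 3 (Model II: undirected snapshots).** Here $G_i$ is an undirected graph on $\mathcal V$, possibly with loops. The matrix $A_i$ is symmetric, with a free weight for each edge or loop and zeros elsewhere. Each entry of $B_i$ is zero or free. All weights and durations are independent parameters.

Adding a multiple of the identity to $A_i$ does not change (1). So Model II without loops also describes undirected networks of identical nodes.

In both models, a node is *actuated* in snapshot $i$ if its row of $B_i$ is not identically zero. We write $R_i$ for the set of nodes reachable in $G_i$ from actuated nodes.

## 3. Reduction to a single snapshot

For a subspace $\mathcal E\subseteq\mathbb R^n$, let $\Lambda\mathcal E$ be its exterior algebra. The wedge products $e_S$, $S\subseteq\mathcal V$, form a basis of $\Lambda\mathbb R^n$, and a matrix $M$ acts by
$$(\Lambda M)e_S=\sum_{|T|=|S|}\det M[T,S]\,e_T .$$
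A subspace $\mathcal E$ covers $T$ if and only if some element of $\Lambda\mathcal E$ has a nonzero $e_T$-coordinate.

Suppose the snapshots range independently over given parameter sets. Define
$$\mathcal E_i(S)=e^{A_ih_i}\mathbb R^S+\langle A_i|B_i\rangle .$$
Write $S\to_iT$ if $\mathcal E_i(S)$ covers $T$ for some parameter value. Let $\mathcal L_i(S)$ be the sum of the spaces $\Lambda\mathcal E_i(S)$ over all parameter values.

**Lemma 1.** Suppose every $\mathcal L_i(S)$ is spanned by basis elements $e_T$. Then $T$ is reachable for some parameter value if and only if there is a chain
$$\emptyset=S_0\to_1S_1\to_2\cdots\to_NS_N=T. \tag{2}$$

**Proof.** The hypothesis gives $\mathcal L_i(S)=\mathrm{span}\{e_T:S\to_iT\}$. Let $\mathcal F_i$ be the family of ends of chains of length $i$. It is closed under taking subsets.

We show by induction that the sum of $\Lambda\Omega_i$ over all parameter values is $\mathrm{span}\{e_S:S\in\mathcal F_i\}$, which equals $\sum_{S\in\mathcal F_i}\Lambda\mathbb R^S$. This is clear for $i=0$. By (1),
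$$\Lambda\Omega_i=(\Lambda e^{A_ih_i})(\Lambda\Omega_{i-1})\wedge\Lambda\langle A_i|B_i\rangle .$$
Summing over the parameters of the earlier snapshots gives $\sum_{S\in\mathcal F_{i-1}}\Lambda\mathcal E_i(S)$. Summing next over those of snapshot $i$ completes the induction. The case $i=N$ proves the lemma. □

## 4. Exact dimension under generic nodal rates

### 4.1. The max-flow min-cut formula

The *closure graph* has vertices $v^i$ for $v\in\mathcal V$ and $0\le i\le N$. It has an edge $u^{i-1}\to v^i$ whenever $G_i$ contains a path from $u$ to $v$. Its *sources* are the vertices $v^i$ with $v\in R_i$. Write $T^i=\{v^i:v\in T\}$.

**Theorem 1.** In Model I, fix any $W_1,\dots,W_N$ and $B_1,\dots,B_N$. For every $d$ outside a proper algebraic set, and for almost all durations, a set $T$ is reachable if and only if the sources of the closure graph are linked onto $T^N$. Moreover,
$$\dim\Omega_N=\min\Big(|X_N|+\sum_{i=1}^{N-1}|X_i\setminus X_{i+1}|\Big), \tag{3}$$
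where the minimum is over sets $X_i\supseteq R_i$ such that no edge of $G_i$ leaves $X_i$.

**Remark 1.** A path in the CDG of [7] leaves the dynamic graph of its first snapshot at a node of $R_i$, and then follows edges of the closure graph. So the CDG bound is at most (3). Since it is an upper bound on $\dim\Omega_N$, it equals (3).

### 4.2. A cyclicity lemma and the proof

For a matrix $W$ and a set $S$, let $\mathcal T(S)$ be the family of sets $T$ admitting a bijection $\beta:S\to T$ such that the digraph of $W$ has a path from each $s$ to $\beta(s)$. These paths need not be disjoint.

**Lemma 2.** For every real $W$, every $S$, and all $d$ outside a proper algebraic set,
$$\mathrm{span}_{h>0}\,(\Lambda e^{(D+W)h})e_S=\mathrm{span}\{e_T:T\in\mathcal T(S)\}. \tag{4}$$

**Proof.** The inclusion $\subseteq$ follows from the zero pattern of the exponential. The left side is the Krylov space of $e_S$ under the generator of the group $\Lambda e^{(D+W)h}$, and this generator is affine in $d$. It therefore suffices to obtain equality for one $d$. We may assume that $W$ has zero diagonal. Since $D/\varepsilon+W$ and $D+\varepsilon W$ give the same span, we may work with the latter.

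Take $d$ generic and $\varepsilon>0$ small. Then $D+\varepsilon W$ has real eigenvalues $\lambda_v$ near $d_v$, with distinct subset sums. Let row $v$ of $L$ be the left eigenvector for $\lambda_v$, normalized by $L_{vv}=1$. Then
$$(\Lambda L)(\Lambda e^{(D+\varepsilon W)h})e_S=\sum_T \exp\Big(h\sum_{v\in T}\lambda_v\Big)\det L[T,S]\,e_T .$$
The dimension of the span is thus the number of $T$ with $\det L[T,S]\ne0$. We show that every $T\in\mathcal T(S)$ has this property.

*Step 1: reduction to an acyclic digraph.* There is a flow with unit supplies on $S\setminus T$ and unit demands on $T\setminus S$. Choose an integer such flow of minimum cost, with unit edge costs and no capacities. Linear programming duality gives a potential $\phi$ with $\phi(v)\le\phi(u)+1$ on every edge $u\to v$, and equality on the edges carrying flow.

Let $W^0$ retain the entries of $W$ on edges with equality. Its digraph is acyclic. Write $u\prec v$ if this digraph has a nontrivial path from $u$ to $v$. With $H=\mathrm{diag}(\varepsilon^{\phi(v)})$,
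$$H^{-1}(D+\varepsilon W)H\to D+W^0\qquad(\varepsilon\to0).$$
Hence $H^{-1}LH$ tends to the normalized left eigenvector matrix $L^0$ of $D+W^0$. The eigenvector equation gives
$$L^0_{ts}=\sum_{s=v_0\to\cdots\to v_m=t}\ \prod_{k=0}^{m-1}\frac{W^0_{v_{k+1}v_k}}{d_t-d_{v_k}} . \tag{5}$$
It remains to show that the rational function $\det L^0[T,S]$ is nonzero.

*Step 2: a nonzero residue.* Decomposing the flow into paths pairs the nodes $s_j$ of $S\setminus T$ with the nodes $t_j$ of $T\setminus S$ so that $s_j\prec t_j$. Among all pairings with this property, choose one minimizing $\sum_j(\phi(t_j)-\phi(s_j))^2$. Then
$$s_j\prec s_k\prec t_k\prec t_j\quad\text{never occurs}, \tag{6}$$
because exchanging $t_j$ and $t_k$ would lower the sum.

Multiply row $t_j$ of $L^0$ by $d_{t_j}-d_{s_j}$, and restrict to the subspace where $d_{s_k}=d_{t_k}$ for all $k$. The rows indexed by $S$ have no pole along this subspace. In the multiplied row $t_j$, only the paths through $s_j$ survive. By (5), that row becomes $c_j$ times row $s_j$, where
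$$c_j=\sum_{\pi:\,s_j\to t_j}w(\pi)\prod_{v\text{ interior to }\pi}\frac1{d_{t_j}-d_v}$$
and $w(\pi)\neq0$ is the product of the weights along the path $\pi$.

By (6), the forms $d_{t_j}-d_v$ with $s_j\prec v\prec t_j$ remain linearly independent on the subspace. Distinct paths have distinct interior sets, so they contribute distinct monomials. Thus $c_j\ne0$ for any weights.

The matrix $L^0[S,S]$ is unitriangular. Therefore $\prod_j(d_{t_j}-d_{s_j})\det L^0[T,S]$ restricts to $\pm\prod_jc_j\neq0$. □

**Proof of Theorem 1.** For a column $b$ of $B_i$, add a node $0$ with outgoing weights $b$, and apply Lemma 2 with $S=\{0\}$. The resulting span lies in $\mathbb Re_0\oplus\langle A_i|b\rangle$. It follows that $\langle A_i|B_i\rangle=\mathbb R^{R_i}$ outside a proper algebraic set.

Fix $d$ for which this equality and (4) hold for all snapshots and all $S$. The only parameter of snapshot $i$ is now $h_i$. By (4), $\mathcal L_i(S)$ is spanned by those $e_T$ for which the nodes of $T\setminus R_i$ can be reached in $G_i$ from distinct nodes of $S$. So Lemma 1 applies.

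A chain (2), traced backwards, gives a linking onto $T^N$. Conversely, the vertices that a linking uses in the successive layers form a chain. This proves the first assertion.

For (3), use Menger's theorem. Given admissible sets $X_i$, the vertices $v^i$ with $v\in X_i\setminus X_{i+1}$, together with $v^N$ for $v\in X_N$, separate the sources from the last layer. Conversely, given a separator, let $X_i$ consist of those $v$ for which some path from a source to $v^i$ avoids the separator, except possibly at $v^i$. These sets are admissible, and the separator contains all the vertices just listed. □

## 5. Minors of the exponential of an undirected graph

In this section $G$ is a connected undirected graph, possibly with loops, and $A$ ranges over its symmetric weightings. A set of nodes is a *Hall set* if its members can be assigned distinct neighbors. A node with a loop is its own neighbor. If $G$ is bipartite with sides $X,Y$, we write $P_X=P\cap X$ and $P_Y=P\cap Y$.

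**Theorem 2.** Let $|S|=|T|$, and put $P=S\setminus T$, $Q=T\setminus S$ and $Z=\mathcal V\setminus(P\cup Q)$. Then $\det e^A[T,S]$ is not identically zero if and only if there is a set $J\subseteq Z$ such that

- (H) $P\cup J$ and $Q\cup J$ are Hall sets, and
- (P) if $G$ is bipartite, $|P_X|+|J_X|=|Q_Y|+|J_Y|$.

The condition remains necessary if nonsymmetric weights on $G$ are allowed.

If $G$ is not bipartite, one may take $J=\emptyset$. The proof needs two lemmas. For one snapshot, the first is in [11].

**Lemma 3.** In Model II, a square submatrix of $[A_1,\dots,A_N,B_1,\dots,B_N]$ is generically nonsingular if and only if its pattern has a perfect matching.

**Proof.** Consider two terms of the determinant with the same monomial. They use the same input entries and the same edges of each $G_i$, with the same multiplicities. Orient each used edge from its column to its row. In each $G_i$ this gives disjoint paths and cycles, and each path ends at its only node that is not a selected column. So the two terms differ only by reversals of cycles. They have the same sign and cannot cancel. □

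**Lemma 4.** Suppose $G$ has an edge or a loop. For generic real $A$, the nonzero eigenvalues are simple and the following hold.

(a) If $G$ is not bipartite, write $A=\Xi\,\mathrm{diag}(\lambda_1,\dots,\lambda_r)\Xi^{\mathsf T}$, with $\lambda_j\ne0$ and orthonormal columns in $\Xi$. Every square submatrix of $\Xi$ whose rows form a Hall set is nonsingular. In every rational relation $\sum c_j\lambda_j=0$, all $c_j$ are equal.

(b) If $G$ is bipartite, let $A[X,Y]=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_m)V^{\mathsf T}$ be a singular value decomposition with $\sigma_j>0$. Every square submatrix of $U$ or $V$ whose rows form a Hall set is nonsingular. The $\sigma_j$ are linearly independent over $\mathbb Q$.

**Proof.** See the Appendix. □

We now prove Theorem 2. Put $q=|P|=|Q|$.

### 5.1. The Cayley transform and necessity

Let $C=\tanh(A/2)$, so that $e^A=(I+C)(I-C)^{-1}$. This is valid for all real symmetric $A$, and for all $A$ of small norm.

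The minor vanishes exactly when there is $x\ne0$ that vanishes outside $S$ and has $e^Ax$ vanishing on $T$. Write $x=(I-C)a$, so that $e^Ax=(I+C)a$. The conditions become:

- $a_v=(Ca)_v=0$ for $v\in Q$;
- $(Ca)_v+a_v=0$ for $v\in S\cap T$;
- $(Ca)_v-a_v=0$ for $v\notin S\cup T$.

Let $\Delta$ be diagonal, with entries $1$ on $S\cap T$, $-1$ on the rest of $Z$, and $0$ elsewhere. Then $\det e^A[T,S]$ vanishes exactly when
$$F=\det(C+\Delta)[Q\cup Z,P\cup Z]=\sum_{J\subseteq Z}\pm\det C[Q\cup J,P\cup J] \tag{7}$$
does. The signs do not depend on $A$.

If the minor is not identically zero, some term of (7) is nonzero at some small $A$. The matrix $C$ is an odd power series in $A$. It has $A$ as a left and a right factor, so the rows $Q\cup J$ and the columns $P\cup J$ of $A$ are independent. This gives (H). If $G$ is bipartite, then $C[X,X]$ and $C[Y,Y]$ vanish, which gives (P). Symmetry of $A$ was not used.

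### 5.2. Sufficiency for non-bipartite graphs

If $q=0$, take $A=0$. If $q=1$, put unit weights on a path from $P$ to $Q$ and zero weights elsewhere. Up to sign, the minor is then a minor of the exponential of a tridiagonal matrix with positive sub- and superdiagonal. All such minors are positive [14].

Let $q\ge2$, and take $A$ as in Lemma 4(a). Substitute $C=\Xi\,\mathrm{diag}(\rho)\Xi^{\mathsf T}$ in (7), with indeterminates $\rho_j$. The polynomial $F(\rho)$ is affine in each $\rho_j$ and has no terms of degree below $q$. Its part of degree $q$ is
$$\pm\sum_{|K|=q}\det\Xi[Q,K]\,\det\Xi[P,K]\prod_{j\in K}\rho_j\ \neq0 .$$
Put $\rho_j=(\tau_j-1)/(\tau_j+1)$. Then $\tilde F=F\prod_j(\tau_j+1)$ is a polynomial, affine in each $\tau_j$, with a zero of order exactly $q$ at $(1,\dots,1)$. The weighting $hA$ corresponds to $\tau_j=e^{h\lambda_j}$.

By Lemma 4(a), the subset sums of the $\lambda_j$ are distinct, except possibly for the empty sum and the full sum. If the minor of $e^{hA}$ vanished for all $h$, then $\tilde F$ would be a nonzero constant multiple of $\tau_1\cdots\tau_r-1$. That polynomial has a zero of order one at $(1,\dots,1)$, which contradicts $q\ge2$.

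### 5.3. Sufficiency for bipartite graphs

Put $\delta=|P_X|-|Q_Y|=|Q_X|-|P_Y|$. Condition (P) says that $|J_Y|-|J_X|=\delta$. By exchanging the sides and transposing if necessary, assume that $\delta\ge0$ and $|P_Y|\le|Q_Y|$. Choose $J_0\subseteq J_Y$ with $|J_0|=\delta$.

*Step 1: isolating a coefficient.* Take $A$ as in Lemma 4(b). In (7), substitute $C[X,Y]=C[Y,X]^{\mathsf T}=U\,\mathrm{diag}(\rho)V^{\mathsf T}$. The part of $F(\rho)$ of degree $q+\delta$ is
$$\sum_{J\subseteq Z_Y,\ |J|=\delta}\epsilon_J\det C[Q_X,P_Y\cup J]\,\det C[P_X,Q_Y\cup J],$$
with fixed signs $\epsilon_J$.

Take nested index sets $K\subseteq K'$ with $|K|=|Q_X|$ and $|K'|=|P_X|$, and expand both determinants by Cauchy–Binet. The monomial $\prod_K\rho_j\prod_{K'}\rho_j$ arises only from the pair $(K,K')$. Its coefficient is $\det U[Q_X,K]\,\det U[P_X,K']\,\Psi$, where
$$\Psi=\sum_{J\subseteq Z_Y,\ |J|=\delta}\epsilon_J\det V[P_Y\cup J,K]\,\det V[Q_Y\cup J,K'] . \tag{8}$$
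The two minors of $U$ are nonzero by Lemma 4(b). By the same lemma, the functions $\rho_j=\tanh(h\sigma_j/2)$ of $h$ are algebraically independent. So $\Psi\ne0$ implies that $\det e^{hA}[T,S]\not\equiv0$.

It therefore suffices to find one real weighting, and nested sets of simple nonzero singular values, for which $\Psi\neq0$. This property persists on an open set of weightings, and that set contains generic ones.

*Step 2: a forest.* Match $P_Y\cup J_0$ into $X$, and separately match $Q_Y\cup J_0$ into $X$. The components of the union are alternating paths and cycles. A path with both ends in $Y$ runs from $P_Y$ to $Q_Y$, and its other $Y$-nodes lie in $J_0$. Keep these paths. Replace every other component by a matching that covers its $Y$-nodes.

The resulting forest meets $Y$ exactly in $P_Y\cup Q_Y\cup J_0$. Besides the kept paths, it has isolated edges at some nodes of $J_0$, at nodes $p_1,\dots,p_g\in P_Y$, and at nodes $q_1,\dots,q_{g'}\in Q_Y$, where $g\le g'$. Extend the forest to a spanning tree of $G$, and assign weights as follows.

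- For $j\le g$, the isolated edges at $p_j$ and $q_j$ get weights $j+1+\theta_j$ and $j+1$, where $|\theta_j|\le\eta$.
- The rest of the forest gets fixed nonzero weights for which its nonzero singular values are distinct and less than $1$.
- The other tree edges get weight $\varepsilon$, where $0<\varepsilon<\eta$. Edges outside the tree get weight $0$.

*Step 3: mixing $p_j$ with $q_j$.* For small $\eta$, the matrix $A$ has exactly two eigenvalues within $1/2$ of $j+1$. Every principal submatrix has at most two. The Parter–Wiener theorem [15] states that a multiple eigenvalue of a real symmetric matrix whose graph is a tree has multiplicity at least three after a suitable node is deleted. So these two eigenvalues are simple.

Let $\xi_j$ be a unit eigenvector for the larger one. The function $\gamma_j=\xi_j(p_j)^2-\xi_j(q_j)^2$ is continuous in $\theta\in[-\eta,\eta]^g$. On the faces $\theta_j=\pm\eta$, it tends uniformly to $\pm1/2$ as $\varepsilon\to0$. The Poincaré–Miranda theorem [16] states that $g$ continuous functions on a $g$-cube have a common zero if the $j$th has opposite signs on the $j$th pair of faces. So, for small $\varepsilon$, we can choose $\theta$ with all $\gamma_j=0$.

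Let $\eta\to0$. Along a subsequence, the right singular vector belonging to $\xi_j$ tends to $(\pm e_{p_j}\pm e_{q_j})/\sqrt2$.

*Step 4: evaluating $\Psi$.* Let $K$ index these $g$ singular values, together with those that converge to the nonzero singular values of the kept paths and of the isolated edges at $J_0$. Form $K'$ by adding those of the edges at $q_{g+1},\dots,q_{g'}$. Then $|K|=|P_Y|+\delta$ and $|K'|=|Q_Y|+\delta$, as required.

In the limit, the columns $K'$ of $V$ vanish outside $P_Y\cup Q_Y\cup J_0$. Hence only the term $J=J_0$ survives in (8), and both of its matrices are block diagonal. The blocks belonging to isolated edges are nonzero scalars. For a kept path, the singular vectors span the row space of a $k\times(k+1)$ bidiagonal matrix with nonzero entries on both diagonals. Deleting either end coordinate therefore leaves a nonsingular block.

Thus $\Psi\ne0$ for some small $\eta$. This completes the proof of Theorem 2. □

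## 6. Exact dimension for undirected snapshots

The *port graph* has vertices $v^i$ for $v\in\mathcal V$ and $0\le i\le N$. For each snapshot $i$ it also has one vertex per input, and four vertices $\mathrm{dep}(v)$, $\mathrm{in}(v)$, $\mathrm{out}(v)$, $\mathrm{arr}(v)$ per node. The edges belonging to snapshot $i$ are:

- (E1) from each of $v^{i-1}$ and $\mathrm{arr}(v)$ to each of $v^i$ and $\mathrm{dep}(v)$;
- (E2) $\mathrm{dep}(v)\to\mathrm{in}(w)$ and $\mathrm{out}(w)\to\mathrm{arr}(v)$, whenever $v$ and $w$ are neighbors in $G_i$;
- (E3) $\mathrm{in}(w)\to\mathrm{out}(w')$, whenever $G_i$ has a walk of *odd* length from $w$ to $w'$;
- (E4) from input $j$ to $\mathrm{arr}(v)$, whenever $(B_i)_{vj}$ is free.

The *sources* of snapshot $i$ are its inputs and its vertices $\mathrm{out}(w)$ with $w\in R_i$.

**Theorem 3.** In Model II, a set $T$ is generically reachable if and only if the sources of the port graph are linked onto $T^N$. In particular, the generic dimension of $\Omega_N$ is the maximum number of vertex-disjoint paths from the sources to $\mathcal V^N$. The same holds if the two directions of each edge carry independent weights.

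**Proof.** For a sign matrix $E$, the substitution $(A_i,B_i)\mapsto(EA_iE,EB_i)$ preserves the model and maps $\mathcal E_i(S)$ to $E\mathcal E_i(S)$. So $\mathcal L_i(S)$ is invariant under every $\Lambda E$. The $e_T$ are common eigenvectors of these maps with distinct characters. Hence $\mathcal L_i(S)$ is spanned by some of them, and Lemma 1 applies.

It remains to show that $S\to_iT$ holds exactly when $S^{i-1}$ and the sources of snapshot $i$ are linked onto $T^i$. Both conditions split into one for $R_i$ and one for each component of $G_i$ outside $R_i$.

*The actuated part.* Let $A'=A_i[R_i,R_i]$, and let $B'$ consist of the rows $R_i$ of $B_i$. Generically the nonzero eigenvalues of $A'$ are simple. By Lemma 4, applied to one-element Hall sets, their eigenvectors have no zero entry on their own component. So a generic $B'$ excites all these modes, and $\langle A'|B'\rangle=\mathrm{Im}[A',B']$.

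Since $e^{A'h}-I$ maps into $\mathrm{Im}\,A'$, this part of $\mathcal E_i(S)$ is generically
$$\mathbb R^{S\cap R_i}+\mathrm{Im}[A',B'] .$$
For any weights, symmetric or not, it is contained in this space. By Lemma 3, it generically covers $T\cap R_i$ exactly when the rows $(T\cap R_i)\setminus S$ can be matched to columns of $[A',B']$. This is also the linking condition, because every predecessor of $\mathrm{arr}(v)$ with $v\in R_i$ is a source.

*An unactuated component.* Restrict $S$ and $T$ to the component. Covering means that $\det e^{A_ih_i}[T,S']\neq0$ for some $S'\subseteq S$ of size $|T|$. We check that the condition of Theorem 2 for $(S',T)$ is equivalent to a linking from $S'$ onto $T$.

Given a linking, let $\mathrm{Dep}$ and $\mathrm{Arr}$ be the sets of nodes whose vertices $\mathrm{dep}$ and $\mathrm{arr}$ are used. By (E1), their indicator functions satisfy
$$1_{S'}+1_{\mathrm{Arr}}=1_T+1_{\mathrm{Dep}} .$$
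Hence $\mathrm{Dep}=P\cup J$ and $\mathrm{Arr}=Q\cup J$ for some $J\subseteq Z$. The edges (E2) give (H). In a bipartite component, each passage from $\mathrm{dep}$ to $\mathrm{arr}$ changes side three times, which gives (P).

Conversely, given $J$, choose edges (E2) by (H). Join the chosen $\mathrm{in}$ and $\mathrm{out}$ vertices bijectively by edges (E3). This is possible by (P) in a bipartite component, and always possible otherwise. Complete with edges (E1). The result is a union of disjoint paths and cycles, and the paths form the required linking. □

**Remark 2.** Suppose each snapshot has at most $n$ inputs. The closure graph and the port graph then have $O(Nn^2)$ edges, and a maximum linking needs at most $n$ augmentations. So the criteria of Theorems 1 and 3 can be evaluated deterministically in time $O(Nn^3)$.

**Example 1.** Let $n=6m$, $|X|=4m$ and $|Y|=2m$, and let $S$ contain half of each side. Snapshots 1 and 3 have no edges and have a separate input at each node of $S$. Snapshot 2 is the complete bipartite graph on $X,Y$, without inputs. Then
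$$\dim\Omega_3=3m+\mathrm{rank}\;e^{A_2h_2}[\mathcal V\setminus S,\,S].$$
The CDG bound is $6m$, and both $S$ and $\mathcal V\setminus S$ are Hall sets. However, for any nonzero minor of this block, (P) gives
$$|P|\le|P_Y|+|Q_Y|+|J_Y|\le2m .$$
The value $2m$ is attained when $P$ and $Q$ each contain $m$ nodes of each side. So the generic dimension is $5m$.

Now add one loop anywhere in snapshot 2. Condition (P) disappears and the generic dimension becomes $6m$. One extra parameter has raised the dimension by $n/6$.

## 7. Applications

**The span of the overall reachable set.** Let $\bar\Omega$ be the smallest subspace that contains $\Omega_N$ for all durations. By [7, Proposition 3], $\bar\Omega=\bar\Omega_N$, where $\bar\Omega_0=0$ and $\bar\Omega_i$ is the smallest $A_i$-invariant subspace containing $\bar\Omega_{i-1}+\mathrm{Im}\,B_i$. Put $\bar R_0=\emptyset$, and let $\bar R_i$ be the set of nodes reachable in $G_i$ from $\bar R_{i-1}\cup R_i$.

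**Corollary 1.** In Model I, generically $\bar\Omega=\mathbb R^{\bar R_N}$. In Model II, generically
$$\bar\Omega=\mathrm{Im}\big[A_1[\mathcal V,\bar R_1],\dots,A_N[\mathcal V,\bar R_N],B_1,\dots,B_N\big],$$
and its dimension is the size of a maximum matching in the pattern of this matrix.

**Proof.** For Model I, use $\langle A_i|B_i\rangle=\mathbb R^{R_i}$ and Lemma 2 for one-element sets.

For Model II, use induction on $i$. The space $\bar\Omega_{i-1}+\mathrm{Im}\,B_i$ is spanned by columns that are independent of $A_i$, each with independent free entries. Their supports meet exactly the components of $G_i$ inside $\bar R_i$. As in the proof of Theorem 3, they excite every nonzero mode of these components. Passing to the invariant subspace therefore adds exactly $\mathrm{Im}\,A_i[\mathcal V,\bar R_i]$. Lemma 3 gives the dimension. □

**Switched systems along a prescribed path.** In a switched system a mode may recur with the same weights. The CDG gives a necessary condition for controllability along a given switching path, and [7, Section 7] suggested that it is also sufficient for a large class of systems.

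**Corollary 2.** Suppose every diagonal entry is free in every mode of a structured switched system. Along any finite switching path, with repetitions allowed, the generic reachable dimension equals the CDG bound.

**Proof.** The upper bound is in [7]. For the lower bound, set all free off-diagonal and input weights to $1$, give all modes the same generic diagonal, and apply Theorem 1 and Remark 1. □

## 8. Conclusion

We have obtained exact polynomial-time criteria for the reachability of temporal continuous-time networks in two models. With generic nodal rates and durations, only the cuts of the closure graph limit the dimension, whatever the couplings are. With independently weighted undirected snapshots, Hall conditions and bipartite parity also matter, and the port graph accounts for both.

General directed patterns with loopless nodes are not covered. Neither are undirected networks that reuse their weights and lack generic nodal rates. A natural next question is whether a flow formula holds for all generically diagonalizable directed snapshots.

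## Appendix

**Proof of Lemma 4.** We compute a monodromy group of the spectrum. Deducing nonvanishing of eigenvector minors from a large Galois group is an idea that also appears in [13].

*Setup.* Choose vertex-disjoint *pieces* of $G$, each a single edge or an odd cycle, where a loop counts as an odd cycle. Choose them to cover the largest possible number $r$ of nodes and, subject to this, to include the fewest odd cycles.

Principal minors of order above $r$ vanish identically, since even cycles can be split into edges. So $\mathrm{rank}\,A\le r$ and $\det(zI-A)=z^{n-r}\psi_A(z)$.

Each piece generically has simple nonzero eigenvalues. Indeed, a cycle of odd length at least three has a nonzero determinant, and has simple spectrum when exactly one of its real weights is zero. Let $A_0$ be a generic real weighting of the pieces, with zero weights elsewhere. Then $\psi_{A_0}$ has $r$ distinct nonzero roots, each belonging to one piece.

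Let $\mathcal U$ be the connected set of complex weightings for which $\psi_A$ has distinct roots. Let $\Gamma$ be the group of permutations of the roots induced by paths in $\mathcal U$ from $A_0$ to the points $EA_0E$, where $E$ is a sign matrix. Changing the base point conjugates this group.

We use one standard fact. A polynomial in the roots that is invariant under $\Gamma$ is a polynomial in the weights, because it is single-valued, locally bounded and of polynomial growth.

*Step 1: $\Gamma$ is transitive.* Otherwise $\psi$ splits into two factors of positive degree, each invariant under $A\mapsto EAE$. Setting $z=1$ gives $\det(I-A)=f_1f_2$ with $f_1(0)=f_2(0)=1$.

On the axis of an edge weight $a$, the product is $1-a^2$ and both factors are even. So one factor has degree two in $a$, and the other does not involve $a$ at all. Likewise, each loop weight occurs in only one factor.

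For two edges or loops sharing a node, the restricted determinant is $1-a^2-b^2$ or $1-a-b^2$. This is not a function of $a$ times a function of $b$, so both weights occur in the same factor. By connectivity, one factor is identically $1$. Evaluating it at $tA_0$ contradicts the fact that the roots at $A_0$ are nonzero.

*Step 2: subgraphs.* Let $H$ be a connected subgraph that contains some pieces and is disjoint from the others. Its pieces cover the largest possible number of its nodes. Freeze the weights of the other pieces, and perturb paths to avoid collisions of roots. This shows that the group $\Gamma_H$ is a subgroup of $\Gamma$ that fixes the other roots.

In particular, $\Gamma$ contains the transposition of the two roots of each edge piece. Call two edge pieces *neighbors* if they are joined by an edge or through one uncovered node. They then lie on a path with four or five nodes, whose spectrum is symmetric. By Step 1, some element of $\Gamma$ exchanges their two pairs of roots and fixes all other roots.

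By the choice of the pieces, no two uncovered nodes are adjacent, and an odd-cycle piece is adjacent only to edge pieces. So any two pieces are connected by a sequence of steps, each between neighboring edge pieces or between an odd cycle and an adjacent edge piece.

If $G$ is bipartite, it follows that $\Gamma$ consists of all signed permutations of the pairs $\pm\sigma_j$.

*Step 3: if $G$ is not bipartite, $\Gamma$ is the full symmetric group.* First let $G$ be an odd cycle of length at least three. Move the base point to a weighting in which one edge has weight zero. The bipartite case shows that the stabilizer of the root $0$ is transitive on the other roots and contains a transposition. So $\Gamma$ is doubly transitive and contains all transpositions.

In general, call two roots equivalent if they are equal or their transposition lies in $\Gamma$. By transitivity, all classes have the same size. The roots of each piece lie in one class.

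An odd cycle and an adjacent edge piece lie in the same class. Otherwise the subgraph that they form would have one class of odd size and one of size two.

Suppose a class contains an edge piece and a further root. Then it contains every neighbor of that piece. Indeed, either the further root belongs to the neighbor, or it is fixed by the exchange from Step 2, which then preserves the class.

By connectivity there is only one class, unless there are at least two pieces, all are edges, and each forms its own class. Suppose this is so. Restrict the weights to a spanning tree containing the pieces, together with one edge or loop that closes an odd cycle. Let $a$ be the weight of this extra edge or loop.

Let $s_j$ be the sum of the two roots of piece $j$. The $s_j$ are permuted by $\Gamma$, so their $k$th elementary symmetric function is a homogeneous polynomial of degree $k$ in the weights. Near $A_0$, each $s_j$ is holomorphic and vanishes when $a=0$. Hence this polynomial is a constant multiple of $a^k$. It follows that $s_j=c_ja$ with constants $c_j$.

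First-order perturbation at $A_0$ gives $c_j=0$, unless $a$ is the weight of a loop on piece $j$. So some $s_j$ vanishes identically. By Step 1, applied to the restricted graph, all of them do. Then $\mathrm{tr}\,A^\ell\equiv0$ for every odd $\ell$, which is false for positive weights. Thus there is one class, and $\Gamma$ is the symmetric group.

*Step 4: conclusions.* Generically, the eigenvectors of the $r$ nonzero eigenvalues span $\mathrm{Im}\,A$. If $P$ is a Hall set, Lemma 3 shows that some minor with rows $P$ of their matrix is not identically zero.

Identical vanishing of such a minor is preserved by analytic continuation and by sign matrices. Hence the column sets with nonzero minor form a $\Gamma$-invariant family. In case (a), this family contains all sets of the right size. In case (b), with $P$ inside one side, it contains all sets of the right size without a pair $\pm\sigma_j$. This proves the assertions about $\Xi$, $U$ and $V$.

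Finally, there are only countably many rational relations. So a relation that holds at a generic weighting holds identically. Such relations form a $\Gamma$-invariant space. In case (a), subtracting from a relation its image under a transposition gives $(c_j-c_k)(\lambda_j-\lambda_k)=0$, so $c_j=c_k$. In case (b), changing the sign of $\sigma_j$ gives $c_j=0$. □
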